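# A Necessary and Sufficient Noise Condition for Conditional Stochastic Interpolation Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional stochastic interpolation (CSI) $Y_t=a(t)Y_0+b(t)Y_1+\gamma(t)\eta$ yields a deterministic generator only if the differential equation driven by its drift can be started at time zero and follows the distributions of $Y_t$. Existing guarantees assume regularity of the drift or of the densities. We determine the noise schedules for which no such assumption is needed. For schedules that are monotone near the endpoints and for dimension $d\ge3$, the flow exists for all reference densities and all conditional target distributions with finite fourth moments if and only if
$$\int_{0}\frac{\gamma(t)^2}{b(t)^3}\,\dot b(t)\,dt=\infty .$$
Sufficiency holds in every dimension and extends to generators with an adaptive diffusion term. When the integral converges, we construct a square integrable reference density from which the marginal preserving trajectories branch almost surely, although the drift is smooth in space at every interior time. For $b(t)=t$ and $\gamma(t)=t\log^{-q}(1/t)$ near zero, the condition is $q\le1/2$.

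## 1. Introduction

Many generative methods produce a sample by solving a differential equation from a random initial value. Score-based models (Song et al., 2021) start from a Gaussian distribution. Flow matching, rectified flow and stochastic interpolation (Lipman et al., 2023; Liu, Gong and Liu, 2023; Albergo, Boffi and Vanden-Eijnden, 2025) work on a finite time interval. The last two allow a general reference distribution, which may itself be a data distribution.

Huang, Huang, Li and Shen (2023) developed this approach for conditional distributions under the name conditional stochastic interpolation (CSI). Their generators solve an ordinary differential equation (ODE) or a stochastic differential equation (SDE) on the whole interval $[0,1]$, without truncation. Their distributional error bounds rest on the *marginal preserving property*: with the exact drift, the generator has the same distribution as the interpolation at every time. They prove this property under Sobolev and divergence conditions on the unknown drift, and they ask whether it holds under weaker conditions. Their separate analysis of the boundary $t=0$ uses a Gaussian reference, a bounded target and $b(t)=o(\gamma(t))$.

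The difficulty is at the boundary. At interior times the Gaussian term $\gamma(t)\eta$ makes the drift smooth. As $t\to0$ the smoothing disappears, and the drift responds to ever finer features of the reference density. Distinct trajectories might then emerge from one initial point. If this happens on a set of positive probability, there is no deterministic generator to estimate.

We show that one integral of the schedule decides whether this can happen. Our contributions are as follows.

- If the integral diverges, the CSI flow exists and is marginal preserving for every reference density and every conditional target with finite fourth moments. The density need not be smooth, continuous, bounded or positive, and the target need not have a density.
- If the integral converges and $d\ge3$, there is an example in which the state at an interior time is, with probability one, not determined by the initial value. The terminal sample is not a function of the initial value either.
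- The divergence condition also gives strong solutions for SDE generators with an adaptive diffusion term. Applied at $t=1$, it gives invertibility of the ODE generator and shows that a correct terminal distribution forces all intermediate distributions to be correct.

Section 2 fixes the setting. Section 3 states the existence and nonexistence theorems, and Section 4 gives their consequences for sampling. Section 5 discusses related work and Section 6 lists the remaining questions. The proofs are in the Appendix.

## 2. Conditional stochastic interpolation

### 2.1 Definitions

Let $(X,Y_1)$ be a covariate and a response in $\mathbb R^d$. Let $Y_0\in\mathbb R^d$ be a reference variable and let $\eta\sim N(0,I_d)$. Assume that $Y_0$, $(X,Y_1)$ and $\eta$ are independent. We study the additive interpolation
$$Y_t=a(t)Y_0+b(t)Y_1+\gamma(t)\eta,\qquad t\in[0,1].\tag{2.1}$$

**Assumption 1.** (a) The functions $a,b,\gamma$ are absolutely continuous on $[0,1]$, and are positive and continuously differentiable on $(0,1)$. They satisfy $a(0)=b(1)=1$ and $a(1)=b(0)=\gamma(0)=\gamma(1)=0$.

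(b) On some interval $(0,t_0]$ with $t_0<1$, we have $\dot a\le0$, $\dot b>0$ and $\dot\gamma>0$, and $\gamma/b$ is monotone. The same holds for the *reversed schedule* $(b(1-t),a(1-t),\gamma(1-t))$.

We fix a covariate value $x$. All distributions below are conditional on $X=x$, and we drop $x$ from the notation. We write $V$ for a variable with the target distribution $\mathbb P_{Y_1\mid X=x}$, independent of $(Y_0,\eta)$.

**Assumption 2.** (a) $\mathbb E|Y_0|^4+\mathbb E|V|^4<\infty$. (b) $Y_0$ has a Lebesgue density.

Let $\rho_t$ denote the distribution of $Y_t$ and, for $0<t<1$, its density. The conditional drift and score are
$$\boldsymbol b^*(y,t)=\mathbb E[\dot aY_0+\dot bV+\dot\gamma\eta\mid Y_t=y],\qquad \boldsymbol s^*(y,t)=\nabla\log\rho_t(y)=-\gamma^{-1}\mathbb E[\eta\mid Y_t=y].$$
A *diffusion function* is a continuous $u:(0,1)\to[0,\infty)$ with $\int_0^1u/\gamma\,dt<\infty$. The associated generator is
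$$dZ_t=(\boldsymbol b^*+u\boldsymbol s^*)(Z_t,t)\,dt+\sqrt{2u(t)}\,dW_t.\tag{2.2}$$
The choice $u\equiv0$ gives the ODE. Solutions are required to be continuous on $[0,1]$. A solution is *marginal preserving* if $Z_t\sim\rho_t$ for all $t\in[0,1]$.

**Definition 1 (Noise integral).** The noise integral of the schedule is
$$\mathcal J=\int_0^{t_0}\frac{\gamma(t)^2}{b(t)^3}\,\dot b(t)\,dt\in(0,\infty].$$

### 2.2 Basic properties

**Lemma 2.1.** *Suppose Assumptions 1 and 2(a) hold.*

*(a) The functions $\boldsymbol b^*$, $\boldsymbol s^*$ and all their spatial derivatives are continuous on $\mathbb R^d\times(0,1)$.*

*(b) For every diffusion function, (2.2) has a marginal preserving weak solution.*

*(c) All solutions of the ODE that satisfy $Z_s\sim\rho_s$ for some $s\in(0,1)$ have the same law.*

We call a process with the law in (c) the *canonical process*. Its value at any interior time determines its whole path. A generator, however, is given only the value at time zero.

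**Definition 2 (CSI flow).** The CSI flow *exists* if there are measurable maps $T_t:\mathbb R^d\to\mathbb R^d$ such that the canonical process satisfies $Z_t=T_t(Z_0)$ for all $t\in[0,1]$, almost surely.

By Lemma 2.1(c), this holds exactly when one can assign an ODE solution to almost every initial point, measurably and in a way that preserves the marginals.

## 3. Existence of conditional generators

### 3.1 ODE-based generators

**Theorem 3.1 (Existence).** *Let $d\ge1$. Suppose Assumptions 1 and 2 hold and $\mathcal J=\infty$. Then the CSI flow exists. In particular, $T_1(Y_0)\sim\mathbb P_{Y_1\mid X=x}$.*

**Theorem 3.2 (Nonexistence).** *Let $d\ge3$. Suppose Assumption 1 holds and $\mathcal J<\infty$. There are a reference density $f\in L^2(\mathbb R^d)$ and a target with finite moments of all orders that satisfy Assumption 2 and have the following property. For every measurable $T:\mathbb R^d\to\mathbb R^d$, the canonical process satisfies*
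$$\mathbb P\{Z_t=T(Z_0)\}=0\quad\text{for }0<t<1,\qquad \mathbb P\{Z_1=T(Z_0)\}\le\tfrac12 .$$

Together, the two theorems give the criterion.

**Corollary 3.1.** *Under Assumption 1 with $d\ge3$, the CSI flow exists for all reference and target distributions satisfying Assumption 2 if and only if $\mathcal J=\infty$.*

The following heuristic explains the integral. Consider the times at which $\gamma\approx2^{-k}$. Let $R_k$ be the size of $b/\gamma$ there, and let $\varepsilon_k$ be the relative oscillation of the reference density at scale $2^{-k}$. During this period, the logarithm of the distance between two trajectories grows by at most about $(1+R_k)\varepsilon_k$. For trajectories to separate from a single point, this growth must average at least a positive constant per scale. Absolute continuity forces $\sum_k\varepsilon_k^2<\infty$ in a local sense. The two requirements are compatible exactly when $\sum_k(1+R_k)^{-2}<\infty$, which is the condition $\mathcal J<\infty$.

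### 3.2 SDE-based generators

**Theorem 3.3 (Strong solutions).** *Suppose the conditions of Theorem 3.1 hold. Let $u$ be a diffusion function with $u\le C\gamma(\dot b+\dot\gamma)$ on $(0,t_0]$ for some $C<\infty$. Then two marginal preserving solutions of (2.2) with the same initial value and the same Wiener process coincide almost surely. For such a solution, $Z_t$ is a measurable function of $Z_0$ and $(W_s)_{s\le t}$.*

When $b(t)=t$, this covers the adaptive choice $u=\gamma$ proposed by Huang et al. (2023).

### 3.3 Examples

**Example 1.** If $b=O(\gamma)$ at zero, then $\mathcal J=\infty$. This covers the three additive examples of Huang et al. (2023). One of them is $a=\cos(\pi t/2)$, $b=\sin(\pi t/2)$, $\gamma=\sin(\pi t)$, to which their boundary condition $b=o(\gamma)$ does not apply.

**Example 2.** Let $a=1-t$ and $b=t$. For $\gamma=\{t(1-t)\}^p$ with $p>0$, we have $\mathcal J=\infty$ exactly when $p\le1$. For $\gamma=\sin^2(\pi t)$, we have $\mathcal J<\infty$. Thus making the noise vanish more smoothly at the boundary can destroy the generator.

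**Example 3.** Let $b=t$ and $\gamma=t\log^{-q}(1/t)$ near zero. Then $\mathcal J=\infty$ exactly when $q\le1/2$. The noise may therefore be negligible compared with $b$, but only slightly.

## 4. Sampling properties of CSI flows

### 4.1 The marginal preserving property

When the flow exists, marginal preservation holds for every solution that has a density at one interior time.

**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold. Let $Z'$ be a solution of the ODE such that $Z'_s$ has a density for some $s\in(0,1)$.*

*(a) If $\mathcal J=\infty$ and $Z_0'\sim\rho_0$, then $Z_t'=T_t(Z_0')$ for all $t$ almost surely. In particular, $Z'$ is marginal preserving.*

*(b) Suppose the target has a density and the reversed schedule has an infinite noise integral. If $Z_1'\sim\rho_1$, then $Z'$ is marginal preserving.*

*(c) If the target has a density and both noise integrals are infinite, then $T_1$ has a measurable inverse outside null sets.*

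### 4.2 Vanishing diffusion

One might try to recover a deterministic generator by letting the diffusion term tend to zero. This works only when the flow already exists.

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold, and fix a diffusion function $u$. Let $Z^\delta$ be a marginal preserving solution of (2.2) with diffusion function $\delta u$. As $\delta\to0$, the pair $(Z_0^\delta,Z_t^\delta)$ converges in distribution to the canonical pair $(Z_0,Z_t)$ for every $t\in[0,1]$. For measurable $T$, we have $Z_t^\delta-T(Z_0^\delta)\to0$ in probability if and only if $Z_t=T(Z_0)$ almost surely.*

## 5. Related work

### 5.1 Existence of generative flows

Albergo, Boffi and Vanden-Eijnden (2025) work with positive, twice differentiable endpoint densities of finite Fisher information. Huang et al. (2023) impose the hypotheses of Le Bris and Lions (2008) on the drift and score. These include a time-integrable bound on the supremum of the divergence.

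For rectified flow, where $\gamma\equiv0$, Hertrich, Chambolle and Delon (2025) treat smooth positive reference densities. They also give a non-rectifiable example, which uses a dependent coupling. Mena, Kuchibhotla and Wasserman (2025) treat regular log-concave densities, and densities on convex sets with an Osgood modulus of continuity.

For a Gaussian reference, Chewi, Eichinger and Pooladian (2026) show that the probability flow map exists for every target with finite second moment. Cont (2026) stresses that smoothness of the score at positive times does not by itself give a Lagrangian flow from time zero. To our knowledge, no earlier result characterizes the schedules that work for all reference densities.

### 5.2 Flows of rough vector fields

Uniqueness for Sobolev and bounded variation vector fields is due to DiPerna and Lions (1989) and Ambrosio (2004). We use the idea of Crippa and De Lellis (2008) of bounding the logarithmic distance between trajectories by a maximal function. Our bound diverges at time zero, so we compare it with the rate at which the trajectories approach each other, as in Nagumo's classical criterion. The bound comes from de Bruijn's identity, localized in the manner of the Calderón–Zygmund decomposition (Stein, 1970).

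Nonuniqueness through an infinite cascade of scales goes back to Aizenman (1978) and Depauw (2003). Elgindi and Liss (2024) obtain it with alternating shears. Randomness that persists as the diffusion vanishes is known as spontaneous stochasticity (Bernard, Gawędzki and Kupiainen, 1998).

Our construction borrows sinusoidal shears with random phases (Pierrehumbert, 1994) and the use of randomness to obtain large Lyapunov exponents (Blumenthal, Xue and Young, 2017). It also uses Riesz products (Zygmund, 1959) and a finite-time form of the stable manifold argument (Ruelle, 1979). In the fluid examples the vector field is prescribed. Here it must be the regression function of an interpolation between two independent variables, and the oscillations of the density must be as small as the criterion allows.

## 6. Conclusions and discussion

For additive interpolations in dimension at least three, divergence of $\mathcal J$ is exactly the condition under which the ODE generator exists without regularity assumptions on the distributions. It can be checked before any data are seen.

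Several questions remain open. Our construction uses three coordinates, and we have not determined whether the condition is necessary when $d=2$. The target in Theorem 3.2 has a singular component, and we have not constructed an absolutely continuous one. We have also not treated nonlinear interpolations or necessity for $u>0$.

# Appendix

We write $\varphi_r$ for the $N(0,r^2I_d)$ density and $B(y,r)$ for an open ball. The quoted results are stated in Appendix D.

## A. Proofs of the existence results

### A.1 Proof of Lemma 2.1

We have $\rho_t(y)=\mathbb E\,\varphi_\gamma(y-aY_0-bV)>0$ and
$$\rho_t\boldsymbol b^*=\mathbb E[(\dot aY_0+\dot bV)\varphi_\gamma(y-aY_0-bV)]-\gamma\dot\gamma\nabla\rho_t .$$
Dominated convergence gives (a).

Differentiating $\mathbb Eg(Y_t)$ for $g\in C_c^\infty$ gives $\partial_t\rho+\nabla\cdot(\boldsymbol b^*\rho)=0$. Since $\nabla\cdot(\boldsymbol s^*\rho)=\Delta\rho$, the curve $\rho_t$ solves the Fokker–Planck equation of (2.2). Moreover,
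$$\mathbb E|(\boldsymbol b^*+u\boldsymbol s^*)(Y_t,t)|\le C(|\dot a|+|\dot b|+|\dot\gamma|+u/\gamma),$$
which is integrable. Lemma D.1 gives (b).

By (a), an ODE solution is determined by its value at any interior time. This gives (c). ∎

### A.2 A normalization

Put $\tau=b/a$, $\sigma=\gamma/a$, $\bar u=u/a^2$ and
$$\bar Y_t=Y_t/a=Y_0+\tau V+\sigma\eta.$$
If $Z$ solves (2.2), then $Z/a$ solves
$$dZ_t=\beta_t(Z_t)\,dt+\sqrt{2\bar u}\,dW_t,\qquad \beta_t(y)=\mathbb E[\dot\tau V+(\dot\sigma-\bar u/\sigma)\eta\mid\bar Y_t=y].\tag{A.1}$$
On $(0,t_0]$ we have $\dot\tau,\dot\sigma>0$, and the bound on $u$ in Theorem 3.3 gives $\bar u\le C\sigma(\dot\tau+\dot\sigma)$.

If $\gamma/b=\sigma/\tau$ is nonincreasing, then $\tau/\sigma$ is bounded on $(0,t_0]$ and $\mathcal J=\infty$. If it is nondecreasing, then it is bounded there. In that case $\int_0^{t_0}\sigma^2\tau^{-3}\dot\tau\,dt$ differs from $\mathcal J$ by the finite quantity $\int_0^{t_0}(\gamma/b)^2|\dot a|/a\,dt$. Hence $\mathcal J=\infty$ is equivalent to the condition
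$$\tau/\sigma\text{ is bounded,}\quad\text{or}\quad \sigma/\tau\text{ is nondecreasing and }\int_0^{t_0}\sigma^2\tau^{-3}\dot\tau\,dt=\infty.\tag{A.2}$$

### A.3 Two estimates

For a finite measure $\nu$, let $I(\nu,r)=\int|\nabla(\nu*\varphi_r)|^2/(\nu*\varphi_r)$, with $I(0,r)=0$. We use the convention $0/0=0$.

**Lemma A.1.** *Let $Y=Y_0+S+r\eta'$, where $Y_0\sim\mu$, the pair $(S,\zeta)$ and $\eta'\sim N(0,I_d)$ are independent, and $\zeta\in L^4$. Put $\beta(y)=\mathbb E[\zeta\mid Y=y]$. Let $(E_i)$ be a finite Borel partition of $\mathbb R^d$, and put $\pi_i(y)=\mathbb P(Y_0\in E_i\mid Y=y)$. If $Z$ and $Z'$ each have the distribution of $Y$, then for every event $G$,*
$$\mathbb E\Big[1_G\frac{|\beta(Z)-\beta(Z')|}{|Z-Z'|}\Big]\le C_d\|\zeta\|_{L^4}\sum_iI(\mu|_{E_i},r)^{1/2}\Big(\mathbb E\big[1_G\{\pi_i(Z)+\pi_i(Z')\}\big]\Big)^{1/4}.$$

*Proof.* Let $v_i=(\mu|_{E_i}*\varphi_r)^{1/2}$ and $U_i(y)=v_i(y-S)$. The density of $Y$ is $\rho(y)=\sum_i\mathbb EU_i(y)^2$. Let $g_i$ be the maximal function of $|\nabla v_i|$, and set
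$$H_i(y)=\{\mathbb Eg_i(y-S)^2/\rho(y)\}^{1/2},\qquad m(y)=\mathbb E[|\zeta|^4\mid Y=y]^{1/4}.$$
By Lemma D.2, $\mathbb EH_i(Y)^2=\int g_i^2\le C_dI(\mu|_{E_i},r)$.

Suppose $\rho(y)\ge\rho(y')$. Since $\sum_i\mathbb E[(\zeta-\beta(y'))U_i(y')^2]=0$,
$$\beta(y)-\beta(y')=\frac1{\rho(y)}\sum_i\mathbb E\big[(\zeta-\beta(y'))\{U_i(y)^2-U_i(y')^2\}\big].$$
Lemma D.2 gives
$$\rho(y)^{-1/2}\|U_i(y)-U_i(y')\|_{L^2}\le C_d|y-y'|\{H_i(y)+H_i(y')\}.$$
For $z\in\{y,y'\}$, we also have
$$\frac{\mathbb E[|\zeta-\beta(y')|^2U_i(z)^2]}{\rho(y)}\le\mathbb E\big[|\zeta-\beta(y')|^21_{Y_0\in E_i}\mid Y=z\big]\le\{m(z)+m(y')\}^2\pi_i(z)^{1/2}.$$
The Cauchy–Schwarz inequality now yields
$$\frac{|\beta(y)-\beta(y')|}{|y-y'|}\le C_d\sum_i\{H_i(y)+H_i(y')\}\{m(y)+m(y')\}\{\pi_i(y)+\pi_i(y')\}^{1/4}.$$
This bound is symmetric, so it holds for all $y,y'$. Hölder's inequality with exponents $2,4,4$ finishes the proof. ∎

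**Lemma A.2.** *Let $\mu$ be a probability measure. Let $\Omega$ be a nonempty compact set with $\mu(B(y,r))\le Lr^d$ for all $y\in\Omega$ and $r>0$. Let $\mu_k$ be the restriction of $\mu$ to $\{\operatorname{dist}(\cdot,\Omega)\le2^{-k}\}$, and put $\varepsilon_k^2=4^{-k}I(\mu_k,2^{-k-2})$. Then $\sum_{k\ge1}\varepsilon_k^2<\infty$.*

*Proof.* Every ball of radius $2^{-k}$ has $\mu_k$-mass at most $L(3\cdot2^{-k})^d$. Hence $\mu_k*\varphi_r\le C_dL$ for $r\ge2^{-k-3}$. Write $\operatorname{Ent}(g)=\int g\log g$ and $h_k=\operatorname{Ent}(\mu_k*\varphi_{2^{-k-2}})$. The numbers $h_k$ are finite and bounded above.

Let $g=\mu_k*\varphi_{2^{-k-3}}$ and $g'=\mu_{k+1}*\varphi_{2^{-k-3}}\le g$. Lemma D.3 gives $\operatorname{Ent}(g)-h_k\ge c\varepsilon_k^2$. Convexity gives
$$g\log g-g'\log g'\le(g-g')(1+\log g)\le C(g-g').$$
Therefore
$$c\varepsilon_k^2\le h_{k+1}-h_k+C(\mu_k-\mu_{k+1})(\mathbb R^d).$$
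The right side telescopes. ∎

### A.4 Uniqueness at the boundary

The next proposition allows an arbitrary reference distribution $\mu$. Put
$$\Omega_\mu=\Big\{y:\sup_{r>0}r^{-d}\mu(B(y,r))<\infty\Big\}.$$
This set has full Lebesgue measure by Lemma D.2.

**Proposition A.3.** *Let $Y_0\sim\mu$ and $V\in L^4$. Let $\tau,\sigma$ be continuous on $[0,t_0]$, vanish at zero, have positive continuous derivatives on $(0,t_0]$, and satisfy (A.2). Let $0\le\bar u\le C\sigma(\dot\tau+\dot\sigma)$. Suppose $Z,Z'$ solve (A.1) on $[0,t_0]$ with the same initial value and noise path, and both have the marginals of $\bar Y$. Then $Z=Z'$ almost surely on $\{Z_0\in\Omega_\mu\}$.*

*Proof.* The set $\Omega_\mu$ is the increasing union, over $L\in\mathbb N$, of the compact sets
$$\Omega=\{y:|y|\le L,\ \mu(B(y,r))\le Lr^d\text{ for all }r>0\}.$$
It suffices to work on $G=\{Z_0\in\Omega\}$ for one nonempty such set.

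Write $\eta=(\eta_1+\eta_2)/\sqrt2$ with independent standard normal vectors. By symmetry,
$$\beta_t(y)=\mathbb E[\zeta_t\mid\bar Y_t=y],\qquad \zeta_t=\dot\tau V+\sqrt2(\dot\sigma-\bar u/\sigma)\eta_1,\qquad\|\zeta_t\|_{L^4}\le C(\dot\tau+\dot\sigma).$$
Since $\int_0^t\bar u\le C\sigma(\tau+\sigma)$, Minkowski's inequality gives
$$\|Z_t-Z_0\|_{L^4}+\|Z'_t-Z_0\|_{L^4}+\|\bar Y_t-Y_0\|_{L^4}\le C\{\tau(t)+\sigma(t)\}.\tag{A.3}$$

Fix a large $k_1$. For $k\ge k_1$, define $t_k$ by $\sigma(t_k)=2^{-k}$, and put $R_k=1+\max_{k_1\le j\le k}2^j\tau(t_j)$. Then
$$\sum_kR_k^{-2}=\infty.\tag{A.4}$$
This is immediate in the first case of (A.2). In the second case, $R_k\le C2^k\tau(t_k)$ and
$$\int_{t_{k+1}}^{t_k}\sigma^2\tau^{-3}\dot\tau\,dt\le2\{2^{k+1}\tau(t_{k+1})\}^{-2}.$$

For $t\in[t_{k+1},t_k]$, apply Lemma A.1 with $S=\tau V+\sigma\eta_1/\sqrt2$ and $r=\sigma/\sqrt2\ge2^{-k-2}$. Put $r_k=kR_k^22^{-k}$. Let $E_1,E_2,E_3$ be the sets where $\operatorname{dist}(\cdot,\Omega)$ lies in $[0,2^{-k}]$, $(2^{-k},r_k]$ and $(r_k,\infty)$, respectively. Let $P_k=\mu(E_2)$.

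By Lemma D.3, the three Fisher informations are at most $4^k\varepsilon_k^2$, $C4^kP_k$ and $C4^k$, where $\varepsilon_k$ is as in Lemma A.2. We have $\mathbb E\pi_2(Z_t)=P_k$. By (A.3),
$$\mathbb E[1_G\pi_3(Z_t)]\le\mathbb P(|Z_t-Z_0|>r_k/2)+\mathbb P(|\bar Y_t-Y_0|>r_k/2)\le C(kR_k)^{-4}.$$
The same bounds hold for $Z'$. With $\Gamma_t=|\beta_t(Z_t)-\beta_t(Z_t')|/|Z_t-Z_t'|$, we obtain
$$\mathbb E\Big[1_G\int_{t_{k+1}}^{t_k}\Gamma_t\,dt\Big]\le C\big(R_k\varepsilon_k+R_kP_k^{3/4}+k^{-1}\big).\tag{A.5}$$

By Lemma A.2 and Hardy's inequality, the sequence
$$e_K=K^{-1}\sum_{k\le K}\varepsilon_k+K^{-2/3}$$
is square summable. By (A.4), $R_Ke_K\to0$ along a subsequence. We restrict $K$ to this subsequence, on which also $R_K=o(K^{2/3})$.

A point belongs to $E_2$ for at most $1+\log_2(KR_K^2)$ indices $k\le K$. Hence $\sum_{k_1\le k\le K}P_k\le C\log K$. Summing (A.5) and using Hölder's inequality gives
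$$\mathbb E\Big[1_G\int_{t_K}^{t_{k_1}}\Gamma_t\,dt\Big]\le C\big\{KR_Ke_K+R_KK^{1/4}(\log K)^{3/4}+\log K\big\}=o(K).$$
The noise cancels in $Z-Z'$, so Grönwall's inequality gives
$$|Z_{t_{k_1}}-Z'_{t_{k_1}}|\le|Z_{t_K}-Z'_{t_K}|\exp\Big(\int_{t_K}^{t_{k_1}}\Gamma_t\,dt\Big).$$
The first factor is $O_{\mathbb P}(R_K2^{-K})$ by (A.3). On $G$, the second is $\exp\{o_{\mathbb P}(K)\}$. Thus $Z_{t_{k_1}}=Z'_{t_{k_1}}$ almost surely on $G$. Since $k_1$ is arbitrarily large and the drift is locally Lipschitz at positive times, the paths agree. ∎

### A.5 Proofs of Theorems 3.1 and 3.3

Under Assumption 2(b), $\mu(\Omega_\mu)=1$. Proposition A.3 and Lemma 2.1(a) show that two marginal preserving solutions with the same initial value and noise agree. This holds on any interval $[0,t]$.

Given one such solution, take two copies of its path on $[0,t]$ that are conditionally independent given $(Z_0,(W_s)_{s\le t})$. Both satisfy the same integral equation, so they coincide. Their conditional distribution is therefore a point mass, which proves Theorem 3.3. For $u\equiv0$, conditioning on $Z_0$ alone proves Theorem 3.1. ∎

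## B. Proof of Theorem 3.2

We take $d=3$ until Section B.7. We use the normalization (A.1) with $\bar u=0$, and we use $\tau$ as the time variable. Thus, near zero,
$$\bar Y_t=Y_0+tV+\sigma(t)\eta,\qquad\beta_t(z)=\mathbb E[V\mid\bar Y_t=z]-\sigma\dot\sigma\nabla\log\bar\rho_t(z),$$
where $\bar\rho_t$ is the density of $\bar Y_t$. By Section A.2, $\sigma(t)/t$ is nondecreasing and $\int_0\sigma^2t^{-3}dt<\infty$.

The reference density will carry a sequence of weak plane waves. The target is designed so that each wave produces a strong shear during one time interval and has no effect at later times.

The parameters are chosen in the following order. We set $N=1020$, take a large $A$, and put
$$\kappa=A^{-5},\qquad\Lambda=A^{10},\qquad M=A^{N+1}.$$
We then take a large starting index $k_0$. In Sections B.1–B.5, $C$ and $O(\cdot)$ denote bounds that do not depend on $A$, $k_0$, the step or the phases introduced below. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$ with $A$ fixed, uniformly in the step and the phases. The standard basis is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and coordinate indices are taken modulo $3$.

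### B.1 The target

Fix a smooth even function $\chi\ge0$ supported in $[-1/2,1/2]$ with $\int\chi^2=1$. Then $\hat q=\chi*\chi$ is the characteristic function of an even Schwartz density $q$. Put
$$\psi(s)=\{\hat q(s-2)+\hat q(s+2)\}/2.$$
This function is nonnegative and supported in $1\le|s|\le3$.

Let $U_1,U_2,U_3$ be independent with density $q$. Let $\varsigma\in\{-1,1\}$ satisfy $\mathbb E[\varsigma\mid U_1,U_2,U_3]=\cos(2U_2)$. With probability $1/2$, let $V=(U_1,U_2,U_3)$. For each $j\in\{1,2,3\}$, with probability $1/6$, let
$$V=(U_1+\varsigma)\mathbf e_{j+1}+\kappa U_2\mathbf e_{j+2}.\tag{B.1}$$
Then $\mathbb EV=0$, and every moment of $V$ is bounded uniformly in $A$.

The transform $\mathbb Ee^{-i\omega\cdot V}$ of the component (B.1) is
$$\hat q(\omega_{j+1})\{\cos(\omega_{j+1})\hat q(\kappa\omega_{j+2})-i\sin(\omega_{j+1})\psi(\kappa\omega_{j+2})\}.$$
It vanishes, together with its gradient, when $|\omega_{j+1}|$ or $|\omega_{j+2}|$ is at least $3/\kappa$. Put $\mathbf m(\omega)=\mathbb E[Ve^{-i\omega\cdot V}]$ for the full mixture. We obtain three facts.

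- **(V1)** $|\mathbf m(\omega)|\le C\min(1,|\omega|)$.
- **(V2)** If two coordinates of $\omega$ have absolute value at least $3/\kappa$, then $\mathbb Ee^{-i\omega\cdot V}=0$ and $\mathbf m(\omega)=0$.
- **(V3)** If $r\ge3/\kappa$, then $\mathbf m(r\mathbf e_j+\kappa^{-1}s\,\mathbf e_{j+2})=\tfrac16\{\psi(s)\mathbf e_{j+1}+i\kappa\hat q'(s)\mathbf e_{j+2}\}$. Here $|\hat q'(s)|\le C|s|$.

### B.2 The scales

The sequence $g_k=\Lambda^{3k}\sigma(4\Lambda^{-3k})$, $k\ge1$, is nonincreasing and square summable. Define $R_k>0$ by
$$R_k^{-2}=\frac2{k(k+1)}\sum_{j\le k}j\,g_j^2.$$
Then $R_k$ is nondecreasing, and
$$g_k\le R_k^{-1},\qquad\sum_kR_k^{-2}=2\sum_kg_k^2<\infty,\qquad R_k/R_j\le k/j\quad(j\le k).\tag{B.2}$$
Take $k_0$ large enough that $R_{k_0}\ge\Lambda$.

Set $L_{k_0}=\Lambda^{-3k_0}$. For $k>k_0$, choose $L_k\in[\Lambda^{-5}L_{k-1},\Lambda^{-3}L_{k-1}]$ outside all the intervals
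$$(\Lambda^{-1}L_j/R_j,\ \Lambda L_j/R_j),\qquad k_0\le j<k.$$
This is possible because these open intervals are disjoint and have the same logarithmic length as the closed one. It follows that $L_k$ and $L_j/R_j$ differ by a factor of at least $\Lambda$ for all $j,k\ge k_0$.

Divide the steps $n=1,2,\dots$ into consecutive blocks of length $N$, labelled $k=k_0,k_0+1,\dots$. Write $k(n)$ for the label of step $n$. If $n$ has position $p\in\{0,\dots,N-1\}$ in block $k$, set
$$\ell_n=8^{-p}L_k,\qquad\lambda_n=\ell_n/R_k,\qquad j(n)\equiv-n \pmod 3,\qquad\xi_n=\frac{\mathbf e_{j(n)}}{\lambda_n}+\frac{\mathbf e_{j(n)+2}}{\kappa\ell_n}.$$
For large $A$, both $\ell_n$ and $\lambda_n$ decrease by a factor of at least $8$ at each step. We also have the following properties.

- **(S1)** Any two members of the combined list $(\lambda_n)$, $(\kappa\ell_n)$ differ by a factor of at least $8$. Moreover, $\lambda_n\le\kappa\ell_n/8$, so $|\xi_n|\le2/\lambda_n$.
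- **(S2)** $\sum_l\min(\lambda_l/\ell_n,\ \ell_n/\lambda_l)\le C/\Lambda$ for every $n$.
- **(S3)** $\sigma(4\ell_n)\le\ell_ng_{k(n)}\le\lambda_n$.

Step $n$ occupies the time interval $I_n=[4\ell_{n+1},4\ell_n]$. Define
$$\alpha_n(t)=\frac{\varepsilon_n}{6\lambda_n}\int_0^t\psi(s/\ell_n)\,e^{-\sigma(s)^2|\xi_n|^2/2}\,ds,$$
where $\varepsilon_n>0$ is chosen so that $\alpha_n(4\ell_n)=A$. Thus $\alpha_n$ increases from $0$ to $A$ within $I_n$. By (S1) and (S3), $\varepsilon_n\le CA/R_{k(n)}$. Hence $\sum_n\varepsilon_n^2<\infty$ and $\sup_n\varepsilon_n=o(1)$.

### B.3 The reference density

Let $f_0$ be the convolution of $\varphi_1$, $q^{\otimes3}$ and the density proportional to $(1+|z|^2)^{-6}$. It is comparable to $(1+|z|^2)^{-6}$. Each of its derivatives is bounded by a multiple of $f_0$, and its Fourier transform is supported in $[-1,1]^3$.

Given phases $\theta_n\in[0,2\pi)$, put
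$$\vartheta_n(z)=\xi_n\cdot z+\theta_n,\qquad f_n=f_0\prod_{l\le n}(1+\varepsilon_l\cos\vartheta_l).$$
By (S1), the characters with frequencies $\sum_lc_l\xi_l$, for finitely supported $c_l\in\{-1,0,1\}$, are orthonormal in $L^2(f_0\,dz)$. Since $\sum\varepsilon_l^2<\infty$, the products converge in that space. Hence $f_n$ converges in $L^1$ to a probability density $f\in L^2$. Its fourth moment is finite by the Cauchy–Schwarz inequality. We take $Y_0\sim f$.

**Lemma B.1.** *For $n\ge0$ and $t\ge4\ell_{n+1}$, the functions $\bar\rho_t$ and $\beta_t$ are unchanged when $f$ is replaced by $f_n$. In particular, they depend on the phases only through $\theta_1,\dots,\theta_n$.*

*Proof.* Consider a frequency $\sum c_l\xi_l$ with $c_{n'}\ne0$ for some $n'>n$. By (S1), its coordinates $j(n')$ and $j(n')+2$ both have absolute value at least $6/(7\kappa\ell_{n'})$. After adding a point of $[-1,1]^3$ and multiplying by $t$, both are still at least $3/\kappa$. By (V2), this term contributes nothing to $\bar\rho_t$ or to $\bar\rho_t\,\mathbb E[V\mid\bar Y_t=\cdot]$. The claim follows from convergence in $L^1$. ∎

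### B.4 The flow during one step

Fix $n$, and write $k=k(n)$ and $j=j(n)$. We use the submultiplicative norms
$$\|g\|_{(p)}=\sum_{i\le p}\lambda_n^i\sup|D^ig|/i!.$$

**Lemma B.2.** *For $t\in I_n$,*
$$\lambda_n^{-1}\beta_t=\dot\alpha_n(t)\cos\vartheta_n\,\mathbf e_{j+1}+r_t,\qquad\int_{I_n}\|r_t\|_{(2)}\,dt\le CA^{-4}.$$
*Moreover, $|\nabla\log\bar\rho_t|\le1/\lambda_n$.*

*Proof.* Call $l\le n$ *old* if $k(l)<k/2$. For an old index, $\ell_n/\lambda_l\le CR_k\Lambda^{-3k/2}$. By (B.2),
$$R_k\ell_n+R_k\sum_{l\text{ old}}\varepsilon_l\frac{\ell_n}{\lambda_l}=o(1),\qquad\varepsilon_l\le\frac{CA}{R_k}\quad\text{for all other }l\le n.\tag{B.3}$$
Put $\delta_n=\ell_n+\sum_{l\le n}\varepsilon_l\min(1,\ell_n/\lambda_l)$. At most $C\log R_k$ indices $l\le n$ have $\lambda_l\le\ell_n$. Hence
$$\delta_n\le CA\,R_k^{-1}\log R_k,\qquad R_k\delta_n^2=o(1).\tag{B.4}$$

*Linearization.* Let $S=tV+\sigma(t)\eta$ and $y=1+|S|/\ell_n$. By (S3), $y\le1+4|V|+|\eta|$, so every moment of $y$ is bounded. Write
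$$\Pi(z)=\frac{f_n(z-S)}{f_n(z)}=\prod_{l=0}^n(1+h_l(z)),$$
where
$$h_0(z)=\frac{f_0(z-S)}{f_0(z)}-1,\qquad h_l=\frac{\varepsilon_l\operatorname{Re}\{e^{i\vartheta_l}(e^{-i\xi_l\cdot S}-1)\}}{1+\varepsilon_l\cos\vartheta_l}\quad(l\ge1).$$
We have $\|h_0\|_{(3)}\le C\ell_ny^{13}$ and $\|h_l\|_{(3)}\le C\varepsilon_l\min(1,y\ell_n/\lambda_l)$. Therefore $\sum_{l\ge0}\|h_l\|_{(3)}\le C\delta_ny^{13}$.

Because the $\lambda_l$ decrease geometrically, we also have
$$\sum_{l\ge1}\|h_l\|_{(3)}\le C\delta_n+C(\sup_l\varepsilon_l)(1+\log y).$$
Thus $\prod_{l\ge0}(1+\|h_l\|_{(3)})\le Cy^{14}$, and
$$\Big\|\Pi-1-\sum_{l\ge0}h_l\Big\|_{(3)}\le\Big(\sum_{l\ge0}\|h_l\|_{(3)}\Big)^2\prod_{l\ge0}(1+\|h_l\|_{(3)})\le C\delta_n^2y^{40}.$$

By Lemma B.1, $\bar\rho_t=f_n\mathbb E\Pi$ and $\mathbb E[V\mid\bar Y_t=\cdot]=\mathbb E[V\Pi]/\mathbb E\Pi$. In the norm $\|\cdot\|_{(3)}$, we have $\mathbb E\Pi=1+O(\delta_n)$. Since $\mathbb EV=0$, in the same norm,
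$$\mathbb E[V\mid\bar Y_t=\cdot]=\sum_{l=1}^n\varepsilon_le^{-\sigma^2|\xi_l|^2/2}\,\frac{\operatorname{Re}\{e^{i\vartheta_l}\mathbf m(t\xi_l)\}}{1+\varepsilon_l\cos\vartheta_l}+O(\ell_n+\delta_n^2).\tag{B.5}$$
After integration over $I_n$ and division by $\lambda_n$, the remainder contributes at most $CR_k(\ell_n+\delta_n^2)=o(1)$.

*The score term.* The identity $\log\bar\rho_t=\log f_n+\log\mathbb E\Pi$ gives $\|\lambda_n\nabla\log\bar\rho_t\|_{(2)}\le C\delta_n$. This proves the last assertion of the lemma. By (S3), the score term contributes at most $C\delta_n\sigma(4\ell_n)^2/\lambda_n^2=o(1)$.

*The linear terms.* We claim that, for $l\le n$,
$$\frac1{\ell_n}\int_0^{4\ell_n}\big|\mathbf m(t\xi_l)-\tfrac16\psi(t/\ell_l)\mathbf e_{j(l)+1}\big|\,dt\le C\Big\{\frac1\kappa\min\Big(\frac{\lambda_l}{\ell_n},\frac{\ell_n}{\lambda_l}\Big)+\kappa\frac{\ell_n}{\ell_l}\Big\}.\tag{B.6}$$
Note that $\psi(t/\ell_l)=0$ on this range when $l<n$. If $\lambda_l>\ell_n$, the claim follows from (V1). Otherwise, use boundedness of the integrand for $t\le3\lambda_l/\kappa$ and (V3) for larger $t$.

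By (B.3) and (S2), the errors (B.6) together contribute at most
$$CA\{(\kappa\Lambda)^{-1}+\kappa\}+o(1)\le CA^{-4}.$$
Only the $\psi$ term with $l=n$ remains in (B.5). Dropping its denominator costs $O(A\varepsilon_n)=o(1)$ and leaves the asserted main term. ∎

Let $F_n$ be the flow map from time $4\ell_{n+1}$ to time $4\ell_n$. By Lemma B.2, it is a diffeomorphism of $\mathbb R^3$.

**Lemma B.3.** *Uniformly in $z$,*
$$DF_n(z)=\big(I-A\sin\vartheta_n(F_n(z))\,\mathbf e_{j+1}\mathbf e_j^\top\big)\big(I+O(A^{-2})\big),\qquad|D^2F_n(z)|\le CA/\lambda_n.$$

*Proof.* Work in the coordinates $v=z/\lambda_n$, and put $\nu=\lambda_n\xi_n=\mathbf e_j+o(1)$. Since $\nu\cdot\mathbf e_{j+1}=0$, the main term in Lemma B.2 has the flow
$$E_t(v)=v+\alpha_n(t)\cos(\nu\cdot v+\theta_n)\mathbf e_{j+1}.$$
Write the full flow as $E_t\circ G_t$. Then $G_t$ is the flow of $(DE_t)^{-1}(r_t\circ E_t)$. For $i\le2$, the $i$th derivative of this field is bounded by $CA^{i+1}\|r_t\|_{(2)}$. Grönwall's inequality gives $DG_t=I+O(A^{-2})$ and $D^2G_t=O(A^{-1})$. The claims follow from the chain rule and the identity $\nu\cdot E_t(v)=\nu\cdot v$. ∎

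### B.5 Expansion along almost every trajectory

Let $B_i=F_{(i-1)N+1}\circ\cdots\circ F_{iN}$ be the flow over the $i$th block, $i\ge1$. A shear in Lemma B.3 has singular values $s,1,1/s$ with $1\le s\le A+1$. Also, $\lambda_n/\lambda_{n+N}\le2\Lambda^5\le M^{1/20}$. Hence, for large $A$,
$$\|DB_i\|,\ \|(DB_i)^{-1}\|,\ \|{\wedge^2}DB_i\|\le M,\qquad|D^2B_i|+\lambda_{iN}^{-1}\le KM^{i/20},\tag{B.7}$$
where $K$ may depend on $A$ and $k_0$ but not on $i$.

Now take the phases independent and uniformly distributed. Fix a point $z_0$ at time $4\ell_1$, let $w_0=\mathbf e_1$, and move backward in time:
$$z_n=F_n^{-1}(z_{n-1}),\qquad w_n=DF_n(z_n)^\top w_{n-1}.$$
Call block $i$ *good* if $|w_{iN}|\ge M^{0.99}|w_{(i-1)N}|$, and *bad* otherwise.

**Lemma B.4.** *Given the phases of the preceding blocks, a block is bad with probability at most $4^{-100}$.*

*Proof.* By Lemma B.1, $z_{n-1}$ and $w_{n-1}$ depend only on $\theta_1,\dots,\theta_{n-1}$. Given these phases, $s=\sin\vartheta_n(z_{n-1})$ has the arcsine distribution. Write $w=w_{n-1}$, $w'=w_n$ and $j=j(n)$, with superscripts for coordinates. Lemma B.3 gives
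$$w'=(I+O(A^{-2}))\big(w-As\,w^{j+1}\mathbf e_j\big).$$
For $0<c\le1/2$, the inequality
$$|w^j-As\,w^{j+1}|\ge c\max(|w^j|,A|w^{j+1}|)\tag{B.8}$$
can fail only when $s$ lies in a certain interval of length $4c$. This has probability at most $C\sqrt c$. Choose $c$, independently of $A$, so that $NC\sqrt c\le4^{-100}$.

Suppose (B.8) holds at every step of the block. Each step then satisfies
$$|w'|_\infty\ge\tfrac c2\max(|w|_\infty,A|w^{j+1}|),\qquad|(w')^p|\le|w^p|+CA^{-2}|w'|_\infty\quad(p\ne j).$$
In particular, $|(w')^{j+1}|\le C(cA)^{-1}|w'|_\infty$. The next step has index $j-1$. After that step, coordinates $j$ and $j+1$ are both at most $C(c^2A)^{-1}$ times the largest coordinate. The largest is therefore coordinate $j-1$, which is the one multiplied by $A$ in the following step.

Hence every step from the third onward multiplies $|\cdot|_\infty$ by at least $cA/2$. The Euclidean norm grows over the block by a factor of at least
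$$3^{-1/2}(c/2)^NA^{N-2}\ge A^{N-3}\ge M^{0.99}$$
when $A$ is large. ∎

The probability that more than $i/100$ of the first $i$ blocks are bad is at most $2^i4^{-i}$. Let $G_h$ be the set of points $z_0$ such that, for every $i$, at most $h+i/100$ of the first $i$ blocks are bad. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the phases so that $\bigcup_{h\in\mathbb N}G_h$ has full Lebesgue measure. This completes the choice of $f$.

### B.6 From expansion to branching

Let $\Psi_m=B_1\circ\cdots\circ B_m$. This is the flow from time $t_m^*=4\ell_{mN+1}$ to time $t_0^*=4\ell_1$. Fix $h$. From now on, constants may depend on $A$, $k_0$ and $h$, but not on $m$ or on the point.

**Lemma B.5.** *There is $c_1>0$ with the following property. Suppose $\Psi_m(z)\in G_h$, and put $\Gamma=\|D\Psi_m(z)\|$. Then $\Gamma\ge c_1M^{0.95m}$, and some coordinate vector $\mathbf e$ satisfies*
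$$|\Psi_m(z+s\mathbf e)-\Psi_m(z)|\ge\Gamma|s|/4\qquad\text{for }|s|\le c_1/\Gamma.$$

*Proof.* Let $J_i$ be the derivative of $B_i$ along the trajectory of $z$, and put $v_i=w_{iN}$. Thus $v_i=J_i^\top v_{i-1}$ and $|v_m|\le\Gamma$. A bad block multiplies the norm by at least $M^{-1}$. The definition of $G_h$ therefore gives
$$|v_l|/|v_i|\ge M^{0.97l-0.99i-2h},\qquad0\le i\le l\le m.\tag{B.9}$$
We first prove
$$\|J_{i+1}\cdots J_m\|\le C_1\Gamma M^{-0.95i},\qquad0\le i\le m.\tag{B.10}$$

Take a unit vector $p_i$, and put $p_l=J_l^\top p_{l-1}$ for $l>i$. Write $p_l=a_lv_l+p_l^\perp$ with $p_l^\perp\perp v_l$. By (B.7),
$$|p_l^\perp|=\frac{|p_l\wedge v_l|}{|v_l|}\le M^{l-i}\frac{|v_i|}{|v_l|},\qquad|a_{l+1}-a_l|\le\frac{M|p_l^\perp|}{|v_{l+1}|}\le\frac{M^2|p_l^\perp|}{|v_l|}.$$
Since $|a_i|\le1/|v_i|$, inequality (B.9) yields
$$\frac{|p_m|}{|v_m|}\le C\sum_{l=i}^mM^{l-i}\frac{|v_i|}{|v_l|^2}\le C\sum_{l\ge i}M^{-0.94l-0.01i}\le C_1M^{-0.95i}.$$
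This proves (B.10). The case $i=m$ gives the lower bound on $\Gamma$.

Choose $\mathbf e$ with $|D\Psi_m(z)\mathbf e|\ge\Gamma/2$. Let $\Delta_i$ be the difference at time $t_i^*$ between the trajectories through $z+s\mathbf e$ and $z$ at time $t_m^*$. Put $r=\Gamma|s|$. Taylor's formula and (B.7) give
$$|\Delta_i-sJ_{i+1}\cdots J_m\mathbf e|\le\sum_{l=i+1}^mM^{l-1-i}KM^{0.05l}|\Delta_l|^2.\tag{B.11}$$
Suppose $|\Delta_l|\le2C_1rM^{-0.95l}$ for all $l>i$. Then the right side of (B.11) is at most $C_2r^2M^{-1.85i}$. If $C_2r\le C_1$, (B.10) gives the same bound for $|\Delta_i|$, so it holds for all $i$ by downward induction. At $i=0$, we obtain $|\Delta_0|\ge r/2-C_2r^2\ge r/4$ for small $r$. ∎

Let $Z$ be the normalized canonical process, so that $Z_{t_0^*}=\Psi_m(Z_{t_m^*})$. Let $T$ be measurable and let $r>0$. Choose a uniformly continuous $\tilde T$ with $\mathbb P(|T(Z_0)-\tilde T(Z_0)|>r/2)\le r$. Define
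$$Q_m=\{z:\Psi_m(z)\in G_h,\ |\Psi_m(z)-\tilde T(z)|\le r\}.$$
Since $Z_{t_m^*}\to Z_0$ almost surely,
$$\mathbb P\{Z_{t_0^*}=T(Z_0),\ Z_{t_0^*}\in G_h\}\le r+\limsup_m\bar\rho_{t_m^*}(Q_m).\tag{B.12}$$

For $z\in Q_m$, consider the open segment $\{z+s\mathbf e:|s|<c_1/\Gamma\}$ from Lemma B.5. Its length is at most $2M^{-0.95m}$. For large $m$, the function $\tilde T$ varies by at most $r$ on it. By Lemma B.2 and (B.7), the density $\bar\rho_{t_m^*}$ varies by a factor of at most $2$ on it.

If $z+s\mathbf e$ is a point of the segment that also lies in $Q_m$, then $\Gamma|s|/4\le3r$. Thus $Q_m$ occupies a fraction of at most $24r/c_1$ of the segment, measured with the weight $\bar\rho_{t_m^*}$.

On a line, every finite family of open intervals has a subfamily with the same union that covers each point at most twice. Apply this to compact subsets of the union of our segments on each line parallel to a coordinate axis. Integrating over the lines and summing over the three directions gives
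$$\bar\rho_{t_m^*}(Q_m)\le144r/c_1.$$
Letting $r\to0$ in (B.12), and then $h\to\infty$, proves $\mathbb P\{Z_{t_0^*}=T(Z_0)\}=0$. The value at any interior time determines the value at $t_0^*$ measurably. This proves the first assertion of Theorem 3.2 for $d=3$.

### B.7 The terminal time and higher dimensions

Return to the original time and scale. Near $t=1$ we have $b/a\ge4\ell_1$. The proof of Lemma B.1 shows that the marginals and the drift there are those of the reference $f_0$.

By construction, $f_0$ is the density of $Y'+\eta'$, where $Y'\in L^4$ and $\eta'$ is an independent standard normal vector. Near $t=1$, the marginals and drift therefore agree with those of
$$bV+aY'+\sqrt{a^2+\gamma^2}\,\eta.$$
Reverse time, and apply Proposition A.3 with reference $V$, target $Y'$, $\tau=a/b$ and $\sigma=\sqrt{a^2+\gamma^2}/b$. Assumption 1(b) gives the required monotonicity, and $\tau\le\sigma$ gives (A.2).

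Take two copies of the canonical process that are conditionally independent given $Z_1$. They agree on $\{Z_1\in\Omega_{\rho_1}\}$. Hence $Z_{1/2}=T'(Z_1)$ on this event for some measurable $T'$. The event has probability at least $1/2$, because half of the target is absolutely continuous.

Where this event occurs and $Z_1=T(Z_0)$, we have $Z_{1/2}=T'(T(Z_0))$. By Section B.6, this has probability zero. Thus $\mathbb P\{Z_1=T(Z_0)\}\le1/2$.

For $d>3$, append independent standard normal coordinates to $Y_0$ and to $V$. The canonical process splits into two independent parts. Conditioning on the second part reduces both assertions to $d=3$. ∎

## C. Proofs for Section 4

### C.1 Proof of Corollary 4.1

The density $\rho_s$ is positive. By Theorem 3.1, for Lebesgue almost every $y$, the unique ODE path through $y$ at time $s$ is the image under $(T_t)$ of its own initial value. Since $Z_s'$ has a density, (a) follows.

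Part (b) is (a) for the reversed schedule, with the reference and target exchanged. Under the conditions of (c), each of $Z_0$ and $Z_1$ is a measurable function of the other. ∎

### C.2 Proof of Corollary 4.2

The integrable drift bound in Section A.1 shows that
$$\mathbb E|Z_s^\delta-Z_0^\delta|+\mathbb E|Z_1^\delta-Z_{1-s}^\delta|\to0\quad\text{as }s\to0,$$
uniformly in $\delta\le1$.

For $0<s<t<1$, let $\Phi_{s,t}$ be the ODE flow. It is defined on an open set of full $\rho_s$-measure. On $[s,t]$, the process $Z^\delta$ solves the integral form of the ODE up to an additive term that tends to zero uniformly in time, in probability. Since $Z_s^\delta\sim\rho_s$ and the drift is locally Lipschitz, $Z_t^\delta-\Phi_{s,t}(Z_s^\delta)\to0$ in probability. Combined with the first display, this gives convergence in distribution.

The distribution of $Z_0^\delta$ does not depend on $\delta$. Approximating $T$ in probability by continuous functions therefore shows that $Z_t^\delta-T(Z_0^\delta)$ converges in distribution to $Z_t-T(Z_0)$. This proves the last assertion. ∎

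## D. Supporting lemmas

**Lemma D.1 (Superposition principle; Trevisan, 2016, Theorem 2.5).** *Let $(\rho_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures that solves $\partial_t\rho+\nabla\cdot(v\rho)=u(t)\Delta\rho$ in distributions. Suppose $u\ge0$ and $\int_0^1\{u(t)+\int|v_t|\,d\rho_t\}\,dt<\infty$. Then $dZ=v_t(Z)dt+\sqrt{2u}\,dW$ has a continuous weak solution with $Z_t\sim\rho_t$ for all $t$.*

**Lemma D.2 (Maximal functions; Stein, 1970; Crippa and De Lellis, 2008).** *Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For a finite measure $\mu$, the function $\mathcal M\mu$ is finite almost everywhere. For $g\in L^2$, we have $\|\mathcal Mg\|_{L^2}\le C_d\|g\|_{L^2}$. For $v\in C^1(\mathbb R^d)$ and all $y,y'$,*
$$|v(y)-v(y')|\le C_d|y-y'|\{\mathcal M|\nabla v|(y)+\mathcal M|\nabla v|(y')\}.$$

**Lemma D.3 (Fisher information and de Bruijn's identity; Stam, 1959).** *For a finite measure $\nu$, the function $r\mapsto I(\nu,r)$ is nonincreasing and is at most $d\,\nu(\mathbb R^d)/r^2$. If $\nu$ has compact support, then*
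$$\frac d{dr}\int(\nu*\varphi_r)\log(\nu*\varphi_r)=-r\,I(\nu,r).$$
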